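# Linear matrix factorization without determinant equivalence testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=X_1\cdots X_d$ be a product of $w\times w$ matrices of affine forms in $n$ variables over a finite field $\mathbb F_q$ of large characteristic. Can the factors be found from blackbox access to $F$? Kayal, Nair and Saha gave a randomized polynomial time algorithm for every *pure* product, and hence for random products with $n\ge 2w^2$. We give a short proof of their theorem. Once $\det F$ is factored, each matrix is the solution of a linear system, and the solvability of these systems reveals the order of the matrices. No determinant equivalence test is needed, and the output lies over $\mathbb F_q$. We also give a short proof of their reconstruction theorem for random algebraic branching programs, improving the running time from $(d^{w^3}n\log q)^{O(1)}$ to $(d^{w^2}n\log q)^{O(1)}$.

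## 1 Introduction

### 1.1 Motivation and an overview

**Linear matrix factorization.** A *linear matrix* is a matrix of affine forms. Writing a polynomial matrix as a product of linear matrices is the central step in the average-case reconstruction of algebraic branching programs (ABPs) by Kayal, Nair and Saha [KNS19].

**The known proof.** The factorization algorithm of [KNS19] has three stages.

1. It factors $\det F$.
2. It writes each factor as the determinant of a linear matrix. This equivalence test uses the Lie algebra of the determinant and works in $\mathbb F_{q^w}$. By Frobenius's theorem on the symmetries of the determinant, it yields the $X_i$ up to order, transposition and constant matrices on both sides.
3. It removes these ambiguities by comparing kernels at random points.

Garg, Gupta, Kayal and Saha [GGKS19] later gave an equivalence test over the base field, using a reduction to the full matrix algebra isomorphism problem (see also [MNS20]). Their test can replace the second stage, leaving the rest of the proof unchanged. We know of no earlier proof that avoids such a test.

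**Our contribution.** The second stage sees only a factor $g$ of $\det F$ and ignores $F$ itself. We use both, and replace the last two stages by the congruence
$$Y\cdot\operatorname{adj}F\equiv 0 \pmod g,$$
which is linear in the unknown linear matrix $Y$. It has a nonsingular solution only when $g$ comes from the last matrix $X_d$. In that case the solution is $X_d$, up to a constant matrix on the left. This is Lemma 3.1, whose proof needs only the adjugate identity and the derivative of a determinant. Lie algebras, Frobenius's theorem, the field extension and the case analysis for transposes are no longer needed.

**Comparison with earlier work.** From [KNS19] we keep the notion of purity, the plan of factoring $\det F$ and removing matrices from the right, and the use of the kernel of $F$ modulo $g$. The device of setting a row and a column to zero, the specialization in Claim 2.3, and the three-stage plan for ABP reconstruction are also theirs.

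Describing right divisors by kernel vectors is classical for univariate matrix polynomials [GLR82, CP13]. So is the recovery of a linear matrix from its kernel on the determinantal hypersurface [Bea00, Vin12], of which the case $i=d$ of Lemma 3.1 is an instance. What we add is the direct argument for $i<d$, the resulting algorithm, and the shorter arguments of Section 4.

### 1.2 The problems

**Definition 1.1.** A *$(w,d,n)$-matrix product* is a product $X_1\cdots X_d$ of $w\times w$ linear matrices in $n$ variables. A *$(w,d,n)$-ABP* is defined in the same way, except that $X_1$ is a row and $X_d$ is a column. Either is *random* if all its coefficients are independent and uniform in the field.

**Definition 1.2** ([KNS19])**.** A matrix product is *pure* if it has these properties.

- **(P1)** The $w^2$ entries of each $X_i$ are linearly independent.
- **(P2)** The polynomials $\det X_1,\dots,\det X_d$ are pairwise coprime.
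- **(P3)** For $i<j$, the entries of $X_{i+1}\cdots X_j$ are linearly independent modulo the entries in the first row and first column of $X_i$.

We are given $w,d,n$ and blackbox access to a matrix product, or to the polynomial computed by an ABP. The task is to find a representation of the same shape.

### 1.3 Our results

As in [KNS19], let $\mathbb F=\mathbb F_q$ have characteristic at least $(wdn)^7$. "With high probability" means with probability $1-(wdn)^{-\Omega(1)}$.

**Theorem 1 (Matrix factorization).** *There is a randomized algorithm, running in time $(wdn\log q)^{O(1)}$, that takes blackbox access to a $(w,d,n)$-matrix product $F=X_1\cdots X_d$ over $\mathbb F$. With high probability it outputs $w\times w$ linear matrices over $\mathbb F$ with $F=Y_1\cdots Y_d$, in each of these cases:*

1. *the product is pure;*
2. *the product is random and $n\ge 2w^2$.*

*Moreover, let the product be pure and $w\ge2$. Then every factorization $F=Y_1\cdots Y_d$ into $w\times w$ linear matrices, over any extension of $\mathbb F$, has the form $Y_i=C_{i-1}^{-1}X_iC_i$, with invertible constant matrices $C_i$ and $C_0=C_d=I$.*

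**Theorem 2 (ABP reconstruction).** *Let $n\ge4w^2$ and $d\ge4$. There is a randomized algorithm, running in time $(d^{w^2}n\log q)^{O(1)}$, that takes blackbox access to the polynomial $f$ computed by a random $(w,d,n)$-ABP over $\mathbb F$. With high probability it outputs a $(w,d,n)$-ABP over $\mathbb F$ computing $f$.*

**Remarks.**

- Theorem 1 contains Theorem 1 of [KNS19], together with its worst-case and uniqueness versions. Theorem 2 strengthens their Theorem 2 on random ABPs. We neither use nor reprove their determinant equivalence test.
- Beyond textbook algebra and algorithms, the only result we assume is blackbox polynomial factorization [KT90], which [KNS19] also assume. Some factoring is unavoidable, since for $w=1$ the problem is to factor a polynomial into affine forms.

### 1.4 Algorithms and their analysis

By Section 2.1 we may assume that $w\ge2$ and that all entries are *linear forms* in $N=n+1$ variables.

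---

**Algorithm 1: Matrix factorization**

INPUT: Blackbox access to a pure product $F$.
OUTPUT: Linear matrices whose product is $F$.

1. Compute the set $G$ of irreducible factors of $\det F$, as blackboxes. Pick a random $\mathbf b\in\mathbb F^N$ and set $S=I$.
2. For $t=d,d-1,\dots,1$:
   - Find $g\in G$ and a $w\times w$ matrix $Y_t$ of linear forms satisfying the linear system
   $$Y_t(\mathbf b)=I,\qquad Y_t\cdot S\cdot\operatorname{adj}F\equiv0\pmod g.\tag{1}$$
   Output 'Failed' if there are none.
   - Replace $S$ by $Y_tS$, kept as an unexpanded product, and remove $g$ from $G$.
3. Output $F(\mathbf b)Y_1,\ Y_2,\dots,Y_d$.

---

Section 3 analyzes this algorithm.

For an ABP, the spans of the entries of $X_1$ and of $X_d$ are called the *corner spaces*. Algorithm 2, in Section 4, computes a list of candidates for them and tries every pair, so we need not prove that they are unique. It then factors the middle of the ABP modulo the corner spaces. One more linear system gives the remaining coefficients.

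### 1.5 Few questions

(a) Can the corner spaces be found in polynomial time? This question from [KNS19] is still the only obstacle to polynomial time in Theorem 2.

(b) System (1) makes sense for $n<w^2-1$, where (P1) must fail. Is there an equally simple condition under which Algorithm 1 succeeds in that range?

## 2 Preliminaries

### 2.1 Notations and conventions

The adjugate satisfies $A\operatorname{adj}A=(\operatorname{adj}A)A=(\det A)I$ and $\operatorname{adj}(AB)=\operatorname{adj}B\operatorname{adj}A$. If the entries of a square matrix are independent linear forms, they can be taken as variables. Its determinant is then the symbolic determinant, which is irreducible over every field.

For $w=1$, both theorems follow from Lemma 2.1 below by interpolating the factors. So let $w\ge2$.

We homogenize by replacing $X_i$ with $x_0X_i(\mathbf x/x_0)$. The input $F$ becomes $x_0^dF(\mathbf x/x_0)$, which can be evaluated at $x_0=0$ by interpolation. The same applies to ABPs. Random affine forms become random linear forms, and setting $x_0=1$ translates the results back.

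Homogenization preserves purity. A relation violating (P1) or (P3) would survive setting $x_0=1$. The new determinants are irreducible of degree $w\ge2$, so a violation of (P2) would make two of them proportional. At $x_0=1$ these would remain proportional and nonconstant, contradicting (P2) for the original product.

Purity is also preserved by extending the field, by passing to a prefix $X_1\cdots X_t$, and by multiplying the last matrix on the right by an invertible constant matrix.

### 2.2 Algorithmic preliminaries

**Lemma 2.1** ([KT90], with the effective Hilbert irreducibility theorem of [Kal95])**.** *Given a blackbox for a nonzero polynomial over $\mathbb F$ of degree at most $wd$ in at most $N$ variables, one can construct blackboxes for its irreducible factors, each up to a fixed scalar, and find their multiplicities. This takes randomized time $(wdn\log q)^{O(1)}$ and succeeds with high probability.*

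The next lemma is needed only for Theorem 2. It is a version of Canny's perturbation method [Can90], and Appendix A gives a proof.

**Lemma 2.2.** *Given the coefficients of $P_1,\dots,P_m\in\mathbb F[\xi_1,\dots,\xi_m]$ of degree at most $d$, one can compute, in expected time $((d+1)^m\log q)^{O(1)}$, a list of at most $(d+1)^m$ points of $\mathbb F^m$. The list contains every common zero in $\mathbb F^m$ at which the Jacobian matrix is invertible.*

### 2.3 A few useful facts

We use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $D$ vanishes at a uniformly random point with probability at most $D/q$. The first two claims are standard.

**Claim 2.1.** *Let $h_1,\dots,h_m$ be tuples of polynomials of degree at most $D$. With probability at least $1-mD/q$, every relation $\sum_j c_jh_j=0$ over $\mathbb F$ that holds at $m$ random points holds identically. Thus blackboxes for the $h_j$ suffice to compute all such relations in randomized polynomial time.*

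*Proof.* Choose the points one at a time. If a false relation has survived so far, the next point refutes it with probability at least $1-D/q$, and the space of surviving relations loses a dimension. This can happen at most $m$ times. ∎

**Claim 2.2.** *The relations $\sum_j c_jh_j\equiv0\pmod g$ can be computed with the same guarantee, given also a blackbox for a homogeneous $g$ of degree $w$ and a point $\mathbf b$ with $g(\mathbf b)\ne0$.*

*Proof.* As a polynomial in $\tau$, $g(\mathbf x+\tau\mathbf b)$ has leading term $g(\mathbf b)\tau^w$. Let $\rho(h)\in\mathbb F[\mathbf x,\tau]$ be the remainder of $h(\mathbf x+\tau\mathbf b)$ on division by it. The map $\rho$ is linear and does not increase total degree. If $g\mid h$ then $\rho(h)=0$, and the converse follows by setting $\tau=0$. To evaluate $\rho(h)$ at $\mathbf x=\mathbf a$, interpolate $h(\mathbf a+\tau\mathbf b)$ and $g(\mathbf a+\tau\mathbf b)$ and divide. Now apply Claim 2.1 to the tuples $\rho(h_j)$. ∎

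**Claim 2.3.** *Let $X_1,\dots,X_d$ be random $w\times w$ matrices of linear forms in at least $2w^2$ variables. With high probability their product is pure, and the following stronger form of (P3) holds. For $j\le k$ and $i\notin[j,k]$, the entries of $X_j\cdots X_k$ are linearly independent modulo any one row together with any one column of $X_i$.*

*Proof.* The entries of two given matrices are jointly independent except with probability $2w^2/q$. This gives (P1) and (P2).

Now fix $X_i$ and reduce modulo one of its rows and one of its columns. At least $2w^2-(2w-1)\ge w^2$ variables remain, and the other matrices are uniformly random in these. The entries of $X_j\cdots X_k$ are independent when $X_j$ is a matrix of distinct variables and the other factors equal $xI$ for a remaining variable $x$. So some $w^2\times w^2$ minor of their coefficient matrix is a nonzero polynomial, of degree at most $w^2d$, in the random coefficients. Apply Schwartz–Zippel and a union bound over the at most $d^3w^2$ choices. ∎

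## 3 Matrix factorization: Proof of Theorem 1

### 3.1 Determining the last matrix

**Lemma 3.1.** *Let $F=X_1\cdots X_d$ be a pure product of matrices of linear forms over any field $\mathbb F$, with $w\ge 2$, and let $g=\det X_i$. Let $Y$ be a $w\times w$ matrix of linear forms with $\det Y\ne0$. Then*
$$Y\operatorname{adj}F\equiv0\pmod g$$
*if and only if $i=d$ and $Y=CX_d$ for an invertible constant matrix $C$.*

*Proof.* The "if" part follows from $\operatorname{adj}F=\operatorname{adj}X_d\cdot\operatorname{adj}(X_1\cdots X_{d-1})$.

For the converse, take ranks and kernels over the fraction field of $\mathbb F[\mathbf x]/(g)$. By (P2), each $X_j$ with $j\ne i$ is invertible over this field. The matrix $X_i$ has rank exactly $w-1$, because its adjugate is nonzero and has degree less than $\deg g$. So $F$ has rank $w-1$, and the columns of $\operatorname{adj}F$ span the line $\ker F$.

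By hypothesis $Y$ annihilates this line. Hence $g\mid\det Y$, and comparing degrees gives $\det Y=cg$ with $c\in\mathbb F^\times$. Then $Y$ has rank $w-1$, for the same reason as $X_i$. Put $H=X_{i+1}\cdots X_d$, with $H=I$ if $i=d$. We have shown that $\ker Y=\ker F=\ker(X_iH)$. The columns of $\operatorname{adj}Y$ lie in this kernel, so
$$X_i\,H\operatorname{adj}Y\equiv0\pmod g.\tag{2}$$

**Case $i=d$.** The entries of $X_d\operatorname{adj}Y$ are forms of degree $w$, so (2) gives $X_d\operatorname{adj}Y=gC'$ for a constant matrix $C'$. Multiplying on the right by $Y$ gives $cX_d=C'Y$. Thus $C'$ is invertible and $Y$ has the stated form.

**Case $i<d$.** Change coordinates so that the entries of $X_i$ are variables $z_{jk}$. The cofactors of $X_i$ are
$$\frac{\partial g}{\partial z_{jk}}=\frac1c\operatorname{tr}\Big(\operatorname{adj}Y\cdot\frac{\partial Y}{\partial z_{jk}}\Big).$$
Since $\partial Y/\partial z_{jk}$ is constant, they lie in the $\mathbb F$-span of the $w^2$ entries of $\operatorname{adj}Y$. The $w^2$ cofactors are linearly independent, as no two share a monomial. Therefore *the entries of $\operatorname{adj}Y$ and of $\operatorname{adj}X_i$ span the same space.*

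Set the first row and first column of $X_i$ to zero, and denote this substitution by a bar. Then $\bar X_i=\operatorname{diag}(0,Z)$, where $Z$ is a symbolic matrix of size $w-1$. We have $\bar g=0$, and the only surviving cofactor is $\det Z$. By the equality of spans, $\overline{\operatorname{adj}Y}=(\det Z)M$ for a *nonzero constant* matrix $M$. So (2) gives
$$\operatorname{diag}(0,Z)\,\bar H M=0.$$
As $Z$ is nonsingular, the last row of $\bar HM$ vanishes. A nonzero column of $M$ is then a linear relation among the entries in the last row of $\bar H$. This contradicts (P3). ∎

### 3.2 Recovering all the matrices

By Claim 2.3 it suffices to treat a pure product.

**Correctness.** With high probability, Step 1 of Algorithm 1 finds $\det X_1,\dots,\det X_d$, up to order and scalars, and $\det F(\mathbf b)\ne0$. Put $B_t=(X_{t+1}\cdots X_d)(\mathbf b)$, so that $B_d=I$ and $B_0=F(\mathbf b)$. We show by downward induction that iteration $t$ removes $\det X_t$ from $G$ and finds
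$$Y_t=B_{t-1}^{-1}X_tB_t.$$

At the start of this iteration, $S=B_t^{-1}X_{t+1}\cdots X_d$. Hence $F=F_tS$, where $F_t=X_1\cdots X_{t-1}(X_tB_t)$ is pure, and
$$S\operatorname{adj}F=(\det S)\operatorname{adj}F_t.$$
Every $g$ still in $G$ is coprime to $\det S$. So the congruence in (1) is equivalent to $Y_t\operatorname{adj}F_t\equiv0\pmod g$. Also, $Y_t(\mathbf b)=I$ forces $\det Y_t\neq0$. By Lemma 3.1, system (1) is solvable exactly when $g$ is the factor $\det X_t$. Its solution is then $CX_tB_t$, where $Y_t(\mathbf b)=I$ determines $C=B_{t-1}^{-1}$.

This completes the induction. The output multiplies to $F(\mathbf b)B_0^{-1}F=F$.

**Running time.** We solve at most $d^2$ systems by Claim 2.2. Each has $w^2N$ unknowns and involves polynomials of degree at most $wd$. The values of $\det F$ and $S\operatorname{adj}F$ at a point are computed from one query to $F$. So the time is polynomial, and these steps fail with total probability at most $w^3d^3N/q$.

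**Uniqueness.** Let $F=Y_1\cdots Y_d$ over an extension of $\mathbb F$. Then $\det Y_d$ is a form of degree $w$ dividing $\det F$, so it is proportional to some $\det X_i$. It divides $Y_d\operatorname{adj}F$, so Lemma 3.1 gives $Y_d=C_{d-1}^{-1}X_d$ for an invertible constant $C_{d-1}$. Cancelling leaves
$$Y_1\cdots Y_{d-1}=X_1\cdots X_{d-2}(X_{d-1}C_{d-1}).$$
The right side is pure, and induction on $d$ completes the proof of Theorem 1. ∎

## 4 ABP reconstruction: Proof of Theorem 2

Let $f=X_1\cdots X_d$ be a random ABP whose entries are linear forms in $N>4w^2$ variables. Blackboxes for its first partial derivatives are available by interpolation.

### 4.1 Computing the corner spaces

Split the variables as $\mathbf x=(\mathbf p,\mathbf u,\mathbf v)$ with $|\mathbf p|=|\mathbf u|=w$. With high probability the coefficient matrix of $\mathbf p$ in $X_1$ is invertible. We can then write, in a unique way,
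$$X_1=\mathbf y^TC,\qquad \mathbf y=\mathbf p-A\mathbf u-B\mathbf v,$$
where $A,B,C$ are constant and $C$ is invertible. In the same way $X_d=C'\mathbf z$, with $\mathbf z$ of the same form as $\mathbf y$.

**Lemma 4.1.** *In randomized time $(d^{w^2}n\log q)^{O(1)}$ one can compute a list of at most $(d+1)^{w^2}$ vectors of linear forms that, with high probability, contains $\mathbf y$ and $\mathbf z$.*

*Proof.* The procedure depends only on $f$, and transposing the ABP exchanges the two corners. So it suffices to treat $\mathbf y$.

Let $(h_1,\dots,h_w)^T$ be the restriction of $CX_2\cdots X_d$ to the subspace of points $(A\mathbf u,\mathbf u,0)$. Since $\mathbf y$ vanishes there, on this subspace we have
$$\frac{\partial f}{\partial p_i}=h_i,\qquad \frac{\partial f}{\partial v_j}=-\sum_i B_{ij}\frac{\partial f}{\partial p_i}.\tag{3}$$

With high probability the $w^2$ polynomials $u_jh_i$ are linearly independent. Indeed, given $X_1$, the restrictions of $CX_2,X_3,\dots,X_d$ are uniformly random. Specializing the square matrices to $\operatorname{diag}(\mathbf u)$ and the last column to $\mathbf u$ gives the distinct monomials $u_ju_i^{d-1}$. Schwartz–Zippel now applies as in Claim 2.3.

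Pick random $\mathbf a_1,\dots,\mathbf a_{w^2}\in\mathbb F^w$, and consider the equations
$$f(A'\mathbf a_k,\mathbf a_k,0)=0,\qquad k=1,\dots,w^2,$$
in the entries of an unknown $w\times w$ matrix $A'$. Each can be interpolated with $(d+1)^{w^2}$ queries. The matrix $A$ is a solution. By (3), the Jacobian at $A$ has entries $(u_jh_i)(\mathbf a_k)$, so it is invertible with high probability by Claim 2.1. Lemma 2.2 therefore gives a list containing $A$.

For each $A'$ in the list, use Claim 2.1 to solve the second equation of (3) for a matrix $B'$, on the subspace $(A'\mathbf u,\mathbf u,0)$. If a solution is found, record $\mathbf p-A'\mathbf u-B'\mathbf v$. For $A'=A$ the only solution is $B$, since the $h_i$ are independent. ∎

### 4.2 Finding the coefficients in the intermediate matrices

With high probability the $2w$ forms in $\mathbf y,\mathbf z$ are independent. Complete them, by a fixed rule, to coordinates $(\mathbf y,\mathbf z,\mathbf r)$. Absorbing $C$ and $C'$ into the adjacent matrices gives
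$$f=\mathbf y^T(R_2+U_2)\cdots(R_{d-1}+U_{d-1})\,\mathbf z,\tag{4}$$
where $R_k$ has linear forms in $\mathbf r$ as entries, and $U_k$ has linear forms in $\mathbf y,\mathbf z$.

Given $X_1$ and $X_d$, the $R_k$ are independent random matrices in $N-2w\ge2w^2$ variables. We may therefore assume that they satisfy the conclusion of Claim 2.3.

For a tuple $E=(E_2,\dots,E_{d-1})$ of matrices of linear forms in $\mathbf y,\mathbf z$, define the linear map
$$\Phi_R(E)=\sum_{k=2}^{d-1}\mathbf y^TR_2\cdots R_{k-1}\,E_k\,R_{k+1}\cdots R_{d-1}\,\mathbf z.$$
Let $f_j$ be the part of $f$ of degree $j$ in $(\mathbf y,\mathbf z)$. It can be evaluated by interpolating $f(\tau\mathbf y,\tau\mathbf z,\mathbf r)$ in $\tau$. By (4),
$$f_2=\mathbf y^TR_2\cdots R_{d-1}\mathbf z,\qquad f_3=\Phi_R(U).$$

**Lemma 4.2.** *If $\Phi_R(E)=0$, then $\mathbf y^TE_2=0$, $E_{d-1}\mathbf z=0$, and all other $E_k$ vanish. Consequently, (4) remains true when $U$ is replaced by any $V$ with $\Phi_R(V)=f_3$.*

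*Proof.* Write $E_k=E_k'(\mathbf y)+E_k''(\mathbf z)$. The terms of $\Phi_R(E)$ that are linear in $\mathbf z$ give
$$\sum_k\mathbf y^TR_2\cdots R_{k-1}\,E'_k\,R_{k+1}\cdots R_{d-1}=0.\tag{5}$$
Suppose that $E'_k\ne0$ for some $k\ge3$, and take the largest such $k$. Cancel the nonsingular right factor $R_{k+1}\cdots R_{d-1}$ in (5). Every term before the $k$-th now ends in $R_k$. So, modulo the $j$-th column of $R_k$, the $j$-th coordinate reads
$$\sum_{s,t}y_s\,(E'_k)_{tj}\cdot(R_2\cdots R_{k-1})_{st}\equiv0.$$
By Claim 2.3, the entries of $R_2\cdots R_{k-1}$ are independent modulo this column. Comparing coefficients of monomials in $\mathbf y$ gives $(E'_k)_{tj}=0$ for all $t$ and $j$, a contradiction.

Thus $E'_k=0$ for $k\ge3$, and (5) gives $\mathbf y^TE'_2=0$. The transposed argument gives $E''_k=0$ for $k\le d-2$, and $E''_{d-1}\mathbf z=0$. Since $d\ge4$, the first assertion follows. Adding such an $E$ to $U$ does not change the product in (4), which proves the second. ∎

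---

**Algorithm 2: ABP reconstruction**

INPUT: Blackbox access to $f$.
OUTPUT: An ABP computing $f$.

Compute the list of Lemma 4.1. For each ordered pair $(\mathbf y,\mathbf z)$ from it whose $2w$ forms are independent, pass to coordinates $(\mathbf y,\mathbf z,\mathbf r)$ and do the following. Abandon the pair if a step fails or exceeds its polynomial time bound.

1. Run Algorithm 1 on the matrix $\big(f_2(\mathbf e_s,\mathbf e_t,\mathbf r)\big)_{s,t}$, where the $\mathbf e_s$ are unit vectors, to factor it as $S_2\cdots S_{d-1}$.
2. Use Claim 2.1 to find any solution $V$ of the linear system $\Phi_S(V)=f_3$.
3. Compare $f$ with $\mathbf y^T(S_2+V_2)\cdots(S_{d-1}+V_{d-1})\mathbf z$ at $\lceil 2w^2\log_2(d+1)+\log_2q\rceil$ random points. If they always agree, output this ABP in the original coordinates and stop.

---

A wrong ABP passes one comparison with probability at most $d/q\le1/2$. There are at most $(d+1)^{2w^2}$ pairs, so a wrong ABP is output with probability at most $1/q$. The running time is $(d^{w^2}n\log q)^{O(1)}$.

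For the correct pair, the matrix in Step 1 is the pure product $R_2\cdots R_{d-1}$. By Theorem 1, with high probability we obtain $S_k=C_{k-1}^{-1}R_kC_k$ with $C_1=C_{d-1}=I$. Hence
$$\Phi_S(V)=\Phi_R\big((C_{k-1}V_kC_k^{-1})_k\big).$$
In particular, the system in Step 2 is solvable, and a solution is found with high probability. For any solution $V$, Lemma 4.2 gives
$$f=\mathbf y^T\prod_{k=2}^{d-1}\big(R_k+C_{k-1}V_kC_k^{-1}\big)\,\mathbf z=\mathbf y^T\prod_{k=2}^{d-1}(S_k+V_k)\,\mathbf z.$$
So the correct pair passes Step 3. This proves Theorem 2. ∎

## A Proof of Lemma 2.2

Let $\theta_1,\dots,\theta_m$ be an $\mathbb F$-basis of $\mathbb L=\mathbb F_{q^m}$. The linear form $\lambda=\sum_j\theta_j\xi_j$ maps $\mathbb F^m$ bijectively onto $\mathbb L$. Constructing $\mathbb L$ and finding the roots in $\mathbb L$ of a univariate polynomial take expected polynomial time [vzGG03]. So it suffices to compute a nonzero polynomial over $\mathbb L$, of degree at most $(d+1)^m$, that vanishes at $\lambda(\mathbf a)$ for every common zero $\mathbf a\in\mathbb F^m$ with invertible Jacobian.

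Introduce a variable $\sigma$ and the relations
$$\xi_k^{d+1}=\sigma P_k(\xi),\qquad k=1,\dots,m.\tag{6}$$
Let $\mu$ be the column of the $(d+1)^m$ monomials in $\xi$ whose exponents are all at most $d$. Applying (6) from left to right lowers the degree in $\xi$. Reducing the entries of $\lambda\mu$ in this way, highest degree first, gives a square matrix $M(\sigma)$ over $\mathbb L[\sigma]$ with
$$\lambda\mu\equiv M(\sigma)\mu\quad\text{modulo (6).}$$
All degrees in $\xi$ and in $\sigma$ stay at most $md+1$, so only $(d+1)^{O(m)}$ monomials occur. We can therefore compute $\chi(T,\sigma)=\det(TI-M(\sigma))$ within the stated time. Let $\chi_\infty(T)\sigma^e$ be its leading term in $\sigma$. Then $\chi_\infty$ is nonzero and has degree at most $(d+1)^m$.

Let $\mathbf a\in\mathbb F^m$ be a common zero with invertible Jacobian. By Hensel's lemma it lifts to $\mathbf a(\varepsilon)\in\mathbb F[[\varepsilon]]^m$ with $\mathbf a(0)=\mathbf a$ and $P_k(\mathbf a(\varepsilon))=\varepsilon\,a_k(\varepsilon)^{d+1}$ for all $k$. Thus (6) holds at $\xi=\mathbf a(\varepsilon)$ and $\sigma=1/\varepsilon$.

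The vector $\mu(\mathbf a(\varepsilon))$ is nonzero, since one of its entries is $1$. It is therefore an eigenvector of $M(1/\varepsilon)$ with eigenvalue $\lambda(\mathbf a(\varepsilon))$, and so
$$\varepsilon^e\,\chi\big(\lambda(\mathbf a(\varepsilon)),1/\varepsilon\big)=0.$$
The left side is a power series in $\varepsilon$ with constant term $\chi_\infty(\lambda(\mathbf a))$. Hence $\chi_\infty$ is the required polynomial. ∎
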